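# When Does the Knowledge Sharing Economy Have a Unique Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

In the perishable public goods game of Ramachandran and Chaintreau, users search for content that expires and share it with their neighbors. The equilibrium is known to be unique when the shelf life of content is below a bound set by the least eigenvalue of the network. That bound tends to zero on large sparse graphs with growing hubs and on dense random graphs.

This paper shows that in both cases uniqueness survives up to a shelf life independent of network size. For a fixed cost exponent, we prove uniqueness and convergence of best responses below an explicit bound that depends only on the *maximum average degree* of an undirected graph. The bound is asymptotically optimal as that degree grows. A second bound covers directed networks and is exact for identical players on regular bipartite graphs. A third contains the earlier theorem as a special case. Finally, for identical players on $G(n,p)$ with fixed $p$, we find the exact transition. With high probability there is one equilibrium below an explicit constant shelf life, and there are $n^{\Omega(\log n)}$ stable equilibria above it, each carried by $\Theta(\log n)$ users.

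## 1 Introduction

Most of what people read on social media was found by someone else. Ramachandran and Chaintreau [20] model this as a public goods game in which each discovery stays valuable for a shelf life $\tau$, and the cost of searching has exponent $\alpha+1$. Put
$$\beta=\tau^{(\alpha+1)/\alpha}/\alpha ,$$
so that $\beta=\tau^2$ for quadratic costs. Their main theorem concerns an undirected graph with least eigenvalue $-\lambda<-1$. It states that the equilibrium is unique if
$$\beta<\hat\beta=\frac{1}{\lambda-1}\,e^{1/(\lambda-1)} .$$

We ask where uniqueness really ends. A single user with $k$ mutually unconnected neighbors forces $\lambda\ge\sqrt k$. Can one such hub make a whole network unpredictable? Does a large random network specialize as soon as content lasts for any appreciable time? Our contributions are as follows.

1. **Density, not hub size, limits uniqueness.** On any undirected graph of maximum average degree at most $m$, the equilibrium is unique and attracts simultaneous best responses if
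$$\beta<B_{\rm dens}(m)=\frac{e^{(1+R)/m}}{m+R},\qquad R=\sqrt{m^2+(m+1)^2}.$$
For even $m$ this is optimal within a factor $1+O(1/m)$, even for identical players (Theorems 3 and 8).

2. **The spectral radius gives a sharp condition.** On any directed network of spectral radius at most $\rho$, where $\rho>1$, the same conclusion holds if
$$\beta<B_{\rm spec}(\rho)=\frac1{\rho-1}\,e^{(\rho+1)/(\rho-1)} .$$
On bipartite graphs with $\lambda>1$ this exceeds $\hat\beta$ by a factor greater than $e$. For identical players on regular bipartite graphs it is the exact threshold (Theorems 4 and 7).

3. **The earlier theorem is a special case** of a condition that bounds one part of an undirected graph by its least eigenvalue and the rest by its density (Theorem 5). A second parameter is needed, because $\hat\beta$ cannot be multiplied by any constant greater than one (Proposition 9).

4. **Random graphs have a sharp constant threshold.** For identical players on $G(n,p)$ with fixed $p\in(0,1)$, uniqueness ends at
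$$\beta_c(p)=\big(1+(1-p)^{-1/2}\big)\ln\big(1+(1-p)^{-1/2}\big),$$
whereas $\hat\beta=\Theta(n^{-1/2})$ (Theorem 10).

The proof in [20] uses the steepest slope of the best response, which belongs to a player who receives nothing. We use slopes only at equilibria. There, a player who receives a lot works little and hardly reacts to others, so heavy interaction damps itself.

## 2 Perishable public goods model

### 2.1 The Game

There are $n$ players. The matrix $A$ is nonnegative with zero diagonal, and $A_{ij}$ is the share of $j$'s discoveries that reaches $i$. By a *graph* we mean a simple undirected graph with adjacency matrix $A$. Player $i$ chooses a search rate $y_i\ge0$ and earns
$$1-e^{-\tau(y_i+(Ay)_i)}-\frac{\theta_i}{\alpha+1}\,y_i^{\alpha+1},\qquad \alpha>0,\quad\theta_i\ge1 .$$
The players are *identical* if all $\theta_i=1$, which is the setting of [20]. Unless we say otherwise, the $\theta_i\ge1$ are arbitrary.

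### 2.2 Best Response

Rescale effort as $x=\tau y/\alpha$. Write $s=Ax$ and $\beta_i=\beta\theta_i^{-1/\alpha}\le\beta$. Payoffs are strictly concave in a player's own effort. As in [20], the first-order condition gives the best response $\phi_i(x)=W(\beta_ie^{-s_i})$, where $W$ is the inverse of $t\mapsto te^t$. The equilibria are therefore the positive solutions of
$$x_i\,e^{x_i+s_i}=\beta_i\qquad\text{for all } i. \tag{1}$$
In particular $x_i\le W(\beta)$. At an equilibrium the Jacobian of $\phi$ is $-\Gamma A$, where $\Gamma=\operatorname{diag}\big(x_i/(1+x_i)\big)$. For a graph we also write
$$H(x)=A+\Gamma^{-1}=A+\operatorname{diag}(1+1/x_i).$$

### 2.3 Nash Equilibrium

An equilibrium is *stable* if the spectral radius $\rho(\Gamma A)$ is below $1$, and *unstable* if it is above $1$. The game is *globally stable* if it has one equilibrium and the iterates of $\phi$ converge to it from every start. The *double cover* is the game with matrix $\left(\begin{smallmatrix}0&A\\A&0\end{smallmatrix}\right)$ in which both copies of $i$ have parameter $\beta_i$.

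The next lemma collects standard arguments [8, 4, 17].

**Lemma 1.**

- (a) *If $\det(I+\Gamma A)>0$ at every equilibrium, there is exactly one equilibrium. It suffices that every equilibrium be stable or, on a graph, that $H(x)\succ0$ at every equilibrium.*
- (b) *On a graph, if $H(x)$ has a negative eigenvalue at an equilibrium $x$, there is another equilibrium.*
- (c) *If the double cover has a unique equilibrium, the game is globally stable.*

*Proof.* (a) The smooth map $\phi$ sends $[0,W(\beta)+1]^n$ into its interior. For such a map, the fixed point index theorem says that if $\det(I-D\phi)\ne0$ at all fixed points, then there are finitely many and the signs of these determinants sum to $1$.

(b) The equilibria are the critical points of
$$\Phi(x)=\sum_i x_i\big(1+\ln(\beta_i/x_i)\big)-\tfrac12x^\top(I+A)x ,$$
whose Hessian is $-H(x)$. The function $\Phi$ attains its maximum on $[0,\infty)^n$. The maximizer is interior because $\partial_i\Phi\to+\infty$ as $x_i\to0$. It is thus an equilibrium with $H\succeq0$.

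(c) The map $\phi$ reverses order. Hence $\phi^{2t}(0)$ increases to a limit $\underline x$, $\phi^{2t+1}(0)$ decreases to a limit $\overline x$, and $\phi$ swaps the two limits. Both $(\underline x,\overline x)$ and $(\overline x,\underline x)$ are equilibria of the double cover, so $\underline x=\overline x$. From step $2t+1$ on, every orbit lies between $\phi^{2t}(0)$ and $\phi^{2t+1}(0)$. ∎

This already shows that $\hat\beta$ is not the true threshold of any graph. Define
$$\beta^*(G)=\inf\Big\{\max_i x_ie^{x_i+s_i}\ :\ x>0,\ H(x)\not\succ0\Big\}.$$

**Proposition 2.** *On a graph $G$, the equilibrium is unique for all costs if $\beta<\beta^*(G)$. If $\beta>\beta^*(G)$, some choice of costs gives several equilibria. If $\lambda>1$, then $\beta^*(G)>\hat\beta$.*

*Proof.* The first claim follows from Lemma 1(a). For the second, take $x$ in the defining set with value below $\beta$. Scale it up slightly, so that $H(x)$ has a negative eigenvalue. Define the $\beta_i$ by (1) and apply Lemma 1(b).

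Suppose $\beta^*(G)\le\hat\beta$. A minimizing sequence has a limit point $x\ge0$ such that $x_ie^{x_i+s_i}\le\hat\beta$ for all $i$ and $I+\Gamma^{1/2}A\Gamma^{1/2}\not\succ0$. Players with $x_is_i=0$ give zero rows of $\Gamma^{1/2}A\Gamma^{1/2}$. All others have $x_i<W(\hat\beta)=1/(\lambda-1)$, so $1+1/x_i>\lambda$. Then $I+\Gamma^{1/2}A\Gamma^{1/2}\succ0$, a contradiction. ∎

The next section replaces this implicit threshold by explicit ones.

## 3 Equilibrium and Specialization

### 3.1 Conditions for a Unique Nash Equilibrium

The maximum average degree $\operatorname{mad}(G)$ is the largest average degree of a subgraph of $G$. It is below $2$ for forests and below $6$ for planar graphs.

We use the fractional form of Hakimi's orientation theorem [12], which follows from max-flow min-cut. It says that $\operatorname{mad}(G)\le 2d$ if and only if there are numbers $o_{ij}\ge0$ with
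$$o_{ij}+o_{ji}=A_{ij},\qquad \sum_j o_{ij}\le d\quad\text{for all }i,j. \tag{2}$$

**Theorem 3 (Hubs Do Not Destroy Uniqueness).** *Let $G$ be a graph with $\operatorname{mad}(G)\le m$, where $m>0$. If $\beta<B_{\rm dens}(m)$, the game is globally stable.*

*Proof.* The double cover inherits (2). By Lemma 1 it therefore suffices to show that every equilibrium on such a graph is stable. We will prove that $|u^\top Au|<u^\top\Gamma^{-1}u$ for all $u\ne0$.

*Constants.* Put
$$d=\frac m2,\quad r=m+1+R,\quad x_0=\frac1{r-1},\quad \epsilon=\frac{m^2}{r^2},\quad s_0=dx_0\Big(1+\frac1\epsilon\Big),\quad b=\frac{\epsilon}{dx_0}.$$
The identity $r^2=2(m+1)r+m^2$ gives $x_0+s_0=(1+R)/m$, and
$$B_{\rm dens}(m)=x_0e^{x_0+s_0},\qquad bs_0=1+\epsilon,\qquad b(1+x_0)=\frac{2m}r=1-\epsilon-\frac2r. \tag{3}$$
Since $r>\max(2,\,2m+1)$, we also have
$$\epsilon<\tfrac14,\qquad b>4\epsilon,\qquad bx_0>2\epsilon/r. \tag{4}$$
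Given an equilibrium $x$, define
$$\xi_i=\frac{x_i}{x_0},\qquad h_i=1+\epsilon-\epsilon\big(2-\sqrt{\xi_i}\big)_+^2>0,\qquad \pi_i=\frac{\xi_i}{h_i}.$$

*Edges.* For $\pi,\xi\ge0$,
$$\pi\xi+(2-\sqrt\pi)^2+(2-\sqrt\xi)^2-3=(\sqrt{\pi\xi}-1)^2+(\sqrt\pi+\sqrt\xi-2)^2\ge0 .$$
Apply this with $\pi=\pi_i$ and $\xi=\min(\xi_j,4)$. It gives $h_j\le c_i+\epsilon\pi_i\xi_j$ for all $i,j$, where
$$c_i=1-2\epsilon+\epsilon(2-\sqrt{\pi_i})^2=1-\epsilon\pi_i+2\epsilon(\sqrt{\pi_i}-1)^2>0 .$$
Next, multiply the inequality
$$2|u_iu_j|\le\frac{h_j}{\sqrt\epsilon\,\xi_i}\,u_i^2+\frac{\sqrt\epsilon\,\xi_i}{h_j}\,u_j^2$$
by $o_{ij}$ and sum over ordered pairs. We obtain $|u^\top Au|\le\sum_ia_iu_i^2$, with
$$a_i=\frac{\sum_jo_{ij}h_j+\epsilon\pi_i\sum_jo_{ji}\xi_j}{\sqrt\epsilon\,\xi_i}
\le\frac{dc_i+\epsilon\pi_is_i/x_0}{\sqrt\epsilon\,\xi_i}
=\frac r{2\xi_i}\,(c_i+b\pi_is_i).$$

*Vertices.* It remains to show that $a_i<1+1/x_i$. Drop the index $i$, and put $\delta=\xi-1$ and $\eta=(\sqrt\xi-1)^2$. Since $1+1/x=(r+\delta)/\xi$, it suffices to prove $c+b\pi s<2+2\delta/r$. Subtracting $1$ and multiplying by $h$, this becomes
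$$2\epsilon(\sqrt\xi-\sqrt h)^2+\xi(bs-\epsilon)<h\,(1+2\delta/r). \tag{5}$$

The number $h$ lies between $1$ and $\xi$. Indeed, $h-1=\epsilon(\sqrt\xi-1)(3-\sqrt\xi)$ for $\xi\le4$, and $h=1+\epsilon$ otherwise. Hence $(\sqrt\xi-\sqrt h)^2\le\eta$.

By (1) and (3), $s<s_0-\ln\xi-x_0\delta$. We also have $\xi\ln\xi\ge2\xi-2\sqrt\xi=\delta+\eta$ and $\xi\delta=\delta+\delta^2$. Using (3) again, the left side of (5) is less than
$$1+(\epsilon+2/r)\delta-(b-2\epsilon)\eta-bx_0\delta^2 .$$
For the right side, use $h\ge1+\epsilon(\delta-2\eta)$, $1+2\delta/r>0$ and $\eta\le|\delta|$. These show that it is at least
$$1+(\epsilon+2/r)\delta-2\epsilon\eta-(2\epsilon/r)\delta^2 .$$
Now (4) proves (5). ∎

Numerically, $B_{\rm dens}(2)>1.784$ and $B_{\rm dens}(6)>0.36$. As $m\to\infty$, $mB_{\rm dens}(m)\to e^{\sqrt2}/(1+\sqrt2)\approx1.704$.

The next result does not require symmetry, so it applies to follower networks.

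**Theorem 4 (Directed Networks).** *Let $A$ be any nonnegative matrix with zero diagonal and $\rho(A)\le r$, where $r>1$. If $\beta<B_{\rm spec}(r)$, the game is globally stable. In particular, it is globally stable for every $\beta$ if $\rho(A)\le1$.*

*Proof.* The double cover has the same spectral radius, so it again suffices to show that every equilibrium $x$ is stable. Increasing $r$ slightly, we may assume $\rho(A)<r$. Then $v=(rI-A)^{-1}\mathbf 1$ is positive and satisfies $Av\le rv$.

Put $t=(r-1)/(2r)$ and $z_i=x_i^tv_i^{1-t}$. Hölder's inequality gives $(Az)_i\le s_i^t(rv_i)^{1-t}$. By (1), $s_i<\sigma(x_i)$, where $\sigma(x)=\ln(B_{\rm spec}(r)/x)-x$. Therefore
$$\frac{(\Gamma Az)_i}{z_i}<\frac{\sigma(x_i)^t(rx_i)^{1-t}}{1+x_i}=e^{f(\ln x_i)},$$
where
$$f(u)=t\ln\sigma(e^u)+(1-t)(u+\ln r)-\ln(1+e^u).$$
The function $f$ is concave on the interval where $\sigma(e^u)>0$. At $x_0=1/(r-1)$ we have $\sigma(x_0)=rx_0=1+x_0$. Thus $f(\ln x_0)=0$ and $f'(\ln x_0)=1-2t-1/r=0$, so $f\le0$.

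It follows that $\Gamma Az<z$, and hence $\rho(\Gamma A)<1$. The last claim holds because $B_{\rm spec}(r)\to\infty$ as $r\downarrow1$. ∎

On a bipartite graph $\rho(A)=\lambda$, and $B_{\rm spec}(\lambda)=e^{\lambda/(\lambda-1)}\hat\beta$.

Social networks often combine hubs with large cliques. Hubs make $\lambda$ large, and cliques make the density large. The two can be handled separately.

**Theorem 5 (Communities and Hubs Together).** *Split the edges of a graph into $G_0$ and $G_1$, with $\lambda_{\min}(G_0)\ge-\lambda_0$ and $\operatorname{mad}(G_1)\le m$. The equilibrium is unique if*
$$\lambda_0\,\frac{W(\beta)}{1+W(\beta)}+\sqrt{\frac{2m\beta}{e}}<1 .$$

*Proof.* Let $x$ be an equilibrium, and let $A_0,A_1$ be the two adjacency matrices. Since $x_i\le W(\beta)$, we have $A_0\succeq-\lambda_0\frac{W(\beta)}{1+W(\beta)}\Gamma^{-1}$.

If $m>0$, apply (2) to $G_1$ with $d=m/2$, and put $\kappa=\sqrt{d\beta/e}$. On each edge,
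$$2|u_iu_j|\le\frac{x_js_j}{\kappa x_i}\,u_i^2+\frac{\kappa x_i}{x_js_j}\,u_j^2 .$$
By (1), $x_js_j\le\beta s_je^{-s_j}\le\beta/e$. Summing with weights $o_{ij}$ gives
$$|u^\top A_1u|\le\Big(\frac{d\beta}{e\kappa}+\kappa\Big)\sum_i\frac{u_i^2}{x_i}\le\sqrt{\frac{2m\beta}e}\;u^\top\Gamma^{-1}u .$$
Hence $H(x)\succ0$, and Lemma 1(a) applies. ∎

With $G_1$ empty, $m=0$ and $\lambda_0=\lambda$, the condition is exactly $\beta<\hat\beta$, the theorem of [20].

For another example, let $G_0$ be a union of edge-disjoint cliques, with each user in at most $k$ of them. Then $A_0+kI\succeq0$. After adding any planar graph, uniqueness holds up to a bound depending only on $k$, whatever the sizes of the cliques and hubs.

**Lemma 6.** *Identical players on a star have a unique equilibrium for every $\beta$.*

*Proof.* All $k$ leaves exert the same effort $x$. By (1), the center exerts $xe^{-(k-1)x}$, and
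$$\ln x+x+xe^{-(k-1)x}=\ln\beta .$$
The left side has derivative at least $1/x+1-e^{-2}>0$. ∎

Table 1 compares the guarantees, including the results of the next two subsections.

**Table 1.** Shelf life $\tau$ below which uniqueness is guaranteed, for identical players and $\alpha=1$.

| Graph on $n$ nodes | Bound $\hat\tau$ of [20] | This paper | Sharpness |
|---|---|---|---|
| Even cycle | $e^{1/2}$ | $e^{3/2}$ | exact |
| Odd cycle | $e^{1/2}+o(1)$ | $e^{3/2}$ | exact as $n\to\infty$ |
| $K_{D,D}$, $D\ge2$ | $(D-1)^{-1/2}e^{1/(2D-2)}$ | $e^{D/(2D-2)}\,\hat\tau$ | exact |
| Star | $\Theta(n^{-1/4})$ | $\infty$ | exact |
| Forest, worst case | $\Theta(n^{-1/4})$ | $1.335$ | fails at some $\tau<1.38$ |
| Planar, worst case | $\Theta(n^{-1/4})$ | $0.60$ | not determined |
| $G(n,1/2)$, with high probability | $\Theta(n^{-1/4})$ | $1.4587\ldots$ | exact |

### 3.2 Specialization and Symmetry

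Ramachandran and Chaintreau also show that, at some shelf life, the symmetric equilibrium on symmetric graphs of degree at least three is unstable. We can now say where this instability begins.

**Theorem 7 (The Exact Onset on Regular Graphs).** *Consider identical players on a $D$-regular graph, $D\ge2$.*

- (a) *The game is globally stable if $\beta<B_{\rm spec}(D)$, and the symmetric equilibrium is unstable if $\beta>B_{\rm spec}(D)$.*
- (b) *If $\lambda>1$ and $\beta>\frac1{\lambda-1}e^{(D+1)/(\lambda-1)}$, there is also an equilibrium with unequal efforts. On a bipartite graph this bound equals $B_{\rm spec}(D)$.*

*Proof.* Global stability is Theorem 4. The only constant equilibrium solves $xe^{(D+1)x}=\beta$. It is unstable exactly when $Dx/(1+x)>1$, that is, when $x>1/(D-1)$. Its matrix $H$ has a negative eigenvalue exactly when $x>1/(\lambda-1)$, and then Lemma 1(b) applies. Substituting these two values of $x$ gives the two bounds. ∎

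The density condition is nearly sharp as well, with irregular graphs as the extremal examples.

**Theorem 8 (Specialization Just Above the Density Bound).** *For every large even $m$ there are a graph with $\operatorname{mad}(G)\le m$ and a value $\beta\le(1+O(1/m))B_{\rm dens}(m)$ at which identical players have several equilibria. There is also a tree on which this happens at some $\beta<1.9$.*

*Proof.* Let $d=m/2$, and take integers $K>j\ge1$. Build layers $V_0,\dots,V_\ell$, starting from $|V_0|=d^{\ell+1}$. To form $V_{t+1}$, divide $V_t$ into blocks of size $d$ and give each block $K$ new common neighbors, or $K+d$ if $t=0$. Finally, attach $j$ leaves to each vertex of $V_\ell$.

Orienting the edges toward $V_0$ shows that $\operatorname{mad}(G)\le m$. For $d=1$ the graph is a tree.

Set
$$u=\frac Kj,\qquad x=\frac{\ln u}{d+K-u},\qquad \beta=xe^{(1+d+K)x}.$$
Give effort $x$ to the layers and $ux$ to the leaves. Each layer vertex receives $(d+K)x$, and each leaf satisfies $uxe^{ux+x}=\beta$. So this profile is an equilibrium.

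On the normalized indicators of $V_1,\dots,V_\ell$, the quadratic form of $A$ is $\sqrt{dK}$ times that of a path. Its least eigenvalue tends to $-2\sqrt{dK}$ as $\ell\to\infty$. By Lemma 1(b), there is a second equilibrium for large $\ell$ provided that
$$1+1/x<2\sqrt{dK}. \tag{6}$$
For $(d,K,j)=(1,16,3)$ we get $x=0.1434\ldots>1/7$, so (6) holds, and $\beta=1.898\ldots$

For large $m$, use the constants $r,x_0,s_0$ from the proof of Theorem 3, and choose
$$K=\lceil r^2/(4d)\rceil,\qquad j=\big\lceil Ke^{-(d+K)x_0}\big\rceil-1 .$$
Then $\ln u>(d+K)x_0$, so $x>x_0$. Hence $1+1/x<r\le2\sqrt{dK}$, which is (6).

Moreover, $(d+K)x_0=s_0+O(1/m)$, $s_0\to\sqrt2$ and $j=\Theta(m)$. It follows that $\ln u=s_0+O(1/m)$ and $x=(1+O(1/m))x_0$. By (3), $\beta=(1+O(1/m))B_{\rm dens}(m)$. ∎

One might hope that the factor $e$ gained on bipartite graphs holds for all graphs. It does not.

**Proposition 9.** *For every $\zeta>0$ there are a graph with $\lambda>1$ and a value $\beta<(1+\zeta)\hat\beta$ at which identical players have several equilibria.*

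*Proof.* Fix a large prime $Q$ and put $a=Q^2(1+2/\sqrt Q)$. Choose $c\in[\sqrt Q,2\sqrt Q]$ so that $t=(c/a)\,e^{c-c/Q+a/Q}$ is an integer. This is possible because $t$ exceeds $1$ on that interval and more than doubles across it.

Take a projective space over $\mathbb F_Q$ with $v$ points, each lying on a fraction $\omega$ of the $v$ hyperplanes. We let the dimension grow, so $\omega\to1/Q$. The vertices of the graph are the points and $t$ copies of each hyperplane. The $tv$ copies form a clique, and each copy is joined to its points.

Give the points effort $a/v$ and the copies effort $c'/(tv)$. Equation (1) reads
$$\beta=\frac av\,e^{a/v+\omega c'}=\frac{c'}{tv}\,e^{c'+\omega a}.$$
The second equality has a unique solution $c'>0$, and $c'\to c$.

Restrict this profile to each of the two classes. On the two resulting vectors, the form $H$ has matrix
$$\begin{pmatrix}a+a^2/v&\omega ac'\\ \omega ac'&c'+c'^2\end{pmatrix}.$$
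Its determinant is negative for large $v$, because $ac/Q^2\ge c+2$. So Lemma 1(b) gives a second equilibrium.

On vectors constant on each class, $A$ acts in an orthonormal basis as
$$\begin{pmatrix}0&\omega v\sqrt t\\ \omega v\sqrt t&tv-1\end{pmatrix},$$
whose least eigenvalue is $-(1+o(1))v/Q^2$. The nontrivial singular values of the point-hyperplane incidence matrix are at most $\sqrt v$, so all other eigenvalues of $A$ are at least $-1-\sqrt{tv}$. Therefore
$$\beta/\hat\beta<\lambda\beta\le(1+o(1))\,(1+2/\sqrt Q)\,e^{2/\sqrt Q},$$
which is below $1+\zeta$ for large $Q$ and $v$. ∎

### 3.3 Theoretical Proof of Specialization in Random Graphs

On dense random graphs, all the explicit bounds above still tend to zero. The true threshold is a constant. It is the point at which a large independent set can produce enough to discourage everyone else.

**Theorem 10 (A Sharp Dichotomy on $G(n,p)$).** *Fix $p\in(0,1)$ and $\beta>0$, and let the players be identical. The following hold with probability tending to $1$ as $n\to\infty$.*

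- (a) *If $\beta<\beta_c(p)$, the equilibrium is unique and every effort is at most $n^{-1+o(1)}$.*
- (b) *If $\beta>\beta_c(p)$, there are $n^{\Omega(\log n)}$ stable equilibria. In each of them, an independent set of $\Theta(\log n)$ players exerts efforts bounded away from zero, while all other players together exert $o(1)$.*

We write
$$L=\ln n,\quad q=1-p,\quad w=W(\beta),\quad k_0=\frac{L}{\ln(1/q)},\quad \psi(t)=q+pe^{-t}.$$
The value $w_c=W(\beta_c(p))=\ln(1+q^{-1/2})$ solves $\psi(w_c)=\sqrt q$. Equivalently,
$$n\,\psi(w_c)^{2k_0}=1. \tag{7}$$
For a nonnegative vector $f$, let $|f|$ be the sum of its entries.

**Lemma 11.** *Fix $\zeta,\gamma>0$. With probability tending to $1$, the following hold.*

- (i) *For all vectors $f,g\ge0$ and all $\epsilon\in(0,1]$,*
$$\big|f^\top Ag-p|f||g|\big|\le\epsilon|f||g|+\frac{3L}\epsilon\big(|f|\,\|g\|_\infty+|g|\,\|f\|_\infty\big).$$
- (ii) *Every set inducing maximum degree at most $L^{2/3}$ has size at most $(2+\zeta)k_0$.*
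- (iii) *Let $|S|\le L^7$, let $y\in[0,w]^n$ vanish outside $S$, and suppose $Z:=n\prod_j\psi(y_j)\ge n^\gamma$. Then, uniformly in $S$, $y$ and the vertex $i$,*
$$\sum_{j\notin S}e^{-(Ay)_j}=(1+o(1))Z,\qquad \sum_{j\notin S}A_{ij}e^{-(Ay)_j}\ge(1-o(1))\,pe^{-y_i}Z .$$

*Proof.* (i) For nonempty sets $U,V$, the variable $\mathbf 1_U^\top A\mathbf 1_V$ is a sum of at most $|U||V|$ independent terms in $[0,2]$. Its mean is $p(|U||V|-|U\cap V|)$.

By Hoeffding's inequality, it deviates from its mean by more than $\sqrt{8L|U||V|(|U|+|V|)}$ with probability at most $2n^{-4(|U|+|V|)}$. These probabilities sum to $o(1)$. The deviation bound is at most $\epsilon|U||V|+2L(|U|+|V|)/\epsilon$, which proves (i) for indicator vectors.

For $f,g\in[0,1]^n$, average over independent random sets with $\mathbb E\mathbf 1_U=f$ and $\mathbb E\mathbf 1_V=g$. The general case follows by scaling.

(ii) Let $k=\lceil(2+\zeta)k_0\rceil$. The expected number of $k$-sets spanning at most $kL^{2/3}$ edges is at most
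$$n^kq^{\binom k2}\sum_{j\le kL^{2/3}}(k^2/q)^j=\exp\big(-\zeta kL/2+o(L^2)\big)=o(1).$$

(iii) Fix $S$, $y$ and $i$. In each sum, the terms with $j\ne i$ are independent and lie in $[0,1]$. Their means are $Z/n$ in the first sum and $pe^{-y_i}Z/(n\psi(y_i))\ge pe^{-y_i}Z/n$ in the second. By Chernoff's bound, a relative error above $1/L$ has probability $\exp(-\Omega(n^\gamma/L^2))$.

There are $e^{O(L^8)}$ choices of $S$, $i$ and $y\in(n^{-1}\mathbb Z)^n$, so a union bound covers all of them. Rounding a general $y$ down to this grid does not decrease $Z$, and it changes each quantity by a factor $e^{O(L^7/n)}$. ∎

*Proof of Theorem 10(a).* Since $w<w_c$, equation (7) lets us fix $\zeta,\gamma>0$ with $n\psi(w)^{(2+\zeta)k_0}\ge n^{2\gamma}$. Assume the conclusions of Lemma 11, and let $x$ be any equilibrium. All estimates below are uniform in $x$.

*Step 1: the active players cannot discourage everyone else.* Let $f$ be the restriction of $x$ to a nonempty set $U$. By (1),
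$$f^\top Af\le\sum_{i\in U}x_is_i\le|f|\max_{i\in U}\ln(\beta/x_i).$$
Lemma 11(i) with $\epsilon=p/2$ then gives
$$|f|=O\Big(\max_{i\in U}\ln(\beta/x_i)+L\|f\|_\infty\Big).$$
Taking $U=\{i:x_i\ge1/n\}$ shows that $|x|=O(L)$. Taking $U=\{i:L^{-5}\le x_i<L^{-1/2}\}$ shows that these players have total effort $O(\sqrt L)$.

The players with $x_i\ge L^{-1/2}$ induce maximum degree at most $\sqrt L\,\ln(\beta\sqrt L)\le L^{2/3}$. By Lemma 11(ii), there are at most $(2+\zeta)k_0$ of them.

Let $S=\{i:x_i\ge L^{-5}\}$, so that $|S|=O(L^6)$. Let $y$ be the restriction of $x$ to $S$. Since $\psi$ is decreasing and $\psi(t)\ge e^{-t}$,
$$Z=n\prod_j\psi(y_j)\ge n\,\psi(w)^{(2+\zeta)k_0}e^{-O(\sqrt L)}\ge n^\gamma .$$

*Step 2: the remaining effort is received almost uniformly.* Put $z=x-y$ and $T=p|z|$. Let $E^+$ be the set where $(Az)_j>T+L^{-1/2}$, and let $E^-$ be the set where $(Az)_j<T-L^{-1/2}$. Lemma 11(i), with $f=\mathbf 1_{E^\pm}$, $g=z$ and $\epsilon=L^{-2}$, gives
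$$|E^\pm|\,L^{-1/2}\le O(L^{-1})\,|E^\pm|+O(L^4).$$
So $E=E^+\cup E^-$ has size $O(L^{9/2})$, and the entries of $z$ on $E$ sum to $o(1)$. For $j\notin S\cup E$, equation (1) gives
$$x_j=(1+o(1))\,\beta e^{-T}e^{-(Ay)_j}.$$

*Step 3: every player receives a lot.* Removing $E$ changes the sums in Lemma 11(iii) by at most $|E|=o(Z)$. With $M=\beta e^{-T}Z$, we obtain
$$|z|=(1+o(1))M+o(1),\qquad s_i\ge(1-o(1))\,pe^{-y_i}M\quad\text{for every }i .$$
Since $|z|=O(L)$, the first relation forces $T\ge\ln Z-O(\ln L)$, which tends to infinity. It then also gives $pM=(1+o(1))T$. Hence
$$s_i\ge(1-o(1))\,e^{-y_i}\ln Z\qquad\text{for every }i. \tag{8}$$
Because $y_i\le w$ and $Z\ge n^\gamma$, this yields $x_i\le\beta e^{-s_i}\le n^{-\Omega(1)}$. So $S$ is empty, $y=0$ and $Z=n$. Applying (8) again gives $x_i\le n^{-1+o(1)}$.

By the theorem of Füredi and Komlós [11], with probability tending to $1$ every eigenvalue of $A$ except the largest is $O(\sqrt n)$. Thus $H(x)\succ0$ at every equilibrium, and Lemma 1(a) applies. ∎

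*Proof of Theorem 10(b).* Choose $w'\in(w_c,w)$. By (7) there are $\kappa\in(0,2)$ and $\gamma>0$ such that $k=\lfloor\kappa k_0\rfloor$ satisfies $n\psi(w')^k\le n^{-2\gamma}$ for large $n$.

The number $N$ of independent $k$-sets has mean
$$\mathbb EN=\binom nkq^{\binom k2}=\exp\big((1-\kappa/2+o(1))kL\big).$$
Two uniformly random $k$-sets share $j$ vertices with probability at most $(k^2/n)^j$. The usual second moment computation [2] therefore gives
$$\frac{\operatorname{Var}N}{(\mathbb EN)^2}\le\sum_{j=2}^k\Big(\frac{k^2q^{-k/2}}n\Big)^j=o(1),$$
since $q^{-k/2}\le n^{\kappa/2}$.

Let $\deg_S(j)$ be the number of neighbors of $j$ in $S$. Call an independent $k$-set $S$ *good* if
$$\sum_{j\notin S}e^{-w'\deg_S(j)}\le n^{-\gamma}.$$
Given that $S$ is independent, this sum has mean at most $n^{-2\gamma}$. So the expected number of independent $k$-sets that are not good is at most $n^{-\gamma}\,\mathbb EN$. With probability tending to $1$, there are at least $\mathbb EN/2=n^{\Omega(\log n)}$ good sets.

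For a good set $S$, consider the box
$$w'\le x_i\le w\quad(i\in S),\qquad 0\le x_j\le\beta e^{-w'\deg_S(j)}\quad(j\notin S).$$
In this box a player $i\in S$ receives at most $\beta n^{-\gamma}$, so $w'\le\phi_i(x)\le w$ for large $n$. A player $j\notin S$ has $\phi_j(x)\le\beta e^{-s_j}\le\beta e^{-w'\deg_S(j)}$. Thus $\phi$ maps the box into itself, and Brouwer's theorem gives an equilibrium in it. Different good sets give disjoint boxes.

Finally, every edge has an endpoint outside $S$. The Frobenius norm of $\Gamma^{1/2}A\Gamma^{1/2}$ therefore gives
$$\rho(\Gamma A)^2\le x^\top Ax\le2|x|\,\beta n^{-\gamma}=o(1),$$
so each of these equilibria is stable. ∎

## 4 Related Work

The results above draw on three lines of research.

**(1) Public goods on networks.** Bramoullé and Kranton [3] connected specialization to independent sets when costs are linear. The least eigenvalue condition is due to Bramoullé, Kranton and D'Amours [4], whose potential function argument we use in Lemma 1(b). Allouch [1] extended it to non-linear best responses. The model, the Lambert form of the best response and the bound $\hat\beta$ come from [20], which is the closest earlier work.

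**(2) General uniqueness criteria.** Later conditions use P-matrices [18], variational inequalities [16, 19, 22] and near-potential games [7]. For symmetric networks, Parise and Ozdaglar [19] show that the least eigenvalue condition is the weakest of their three.

For identical players on a graph, the Jacobian of $x-\phi(x)$ at $x=0$ is $I+\frac{W(\beta)}{1+W(\beta)}A$. This is a P-matrix only if $\beta<\hat\beta$, so requiring that property at all profiles cannot go beyond [20]. Checking the Jacobian only at equilibria is a classical idea [8], used recently for discrete choice by Volpe [21]. Lemma 1 and Proposition 2 apply that idea. What is new here is the control of all equilibria in Theorems 3, 4, 5 and 10, together with the matching constructions.

**(3) Spin systems and spectral bounds.** Equation (1) resembles a mean-field hard-core model, and the constant $e$ in $B_{\rm spec}(\rho)\sim e/\rho$ is familiar from Karp and Sipser [14]. Bounding eigenvalues through an orientation goes back to Hayes [13]; see also [9]. Those bounds grow with the maximum degree, and Theorem 3 removes this dependence by choosing weights from the equilibrium. The Hölder step in Theorem 4 is Kingman's log-convexity argument [15].

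For the hard-core Gibbs measure, spectral radius conditions appear in [10], and conditions that tolerate unbounded degrees appear in [5, 6]. Those results concern a probability distribution on independent sets rather than the solutions of (1).

## 5 Conclusion

The least eigenvalue can greatly understate how long content may last before the equilibrium stops being unique. On graphs of bounded maximum average degree, and for identical players on dense random graphs, uniqueness holds up to a shelf life that does not shrink with the network. On random graphs the transition is abrupt. Below it no user's effort is significant, and above it many different elites of logarithmic size can each sustain themselves.

Some questions remain open. Theorem 3 is shown to be optimal only asymptotically, and within 7% in $\beta$ for forests. We do not claim that Theorem 5 is sharp. Theorem 10 assumes identical players and fixed $p$, and it does not cover $\beta=\beta_c(p)$. Since $\beta_c(p)\to2\ln2$ as $p\to0$, it is natural to ask whether $2\ln 2$ is the threshold for sparse random graphs of growing average degree.
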